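# Private Anatomy: Truthful, Label-Private and Nearly Optimal for Every Fixed Sensitive Domain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anatomy publishes exact quasi-identifiers, a grouping of the individuals, and counts of the sensitive values in each group. We show that this format is nearly as accurate as any differentially private method, when privacy concerns the sensitive attribute (label privacy) and that attribute has a fixed domain.

Take any finite workload of count queries, and any label-private method with $\varepsilon_0\le1$ and $\delta_0\le0.1$ that, on every table, answers the workload within error $E$ with probability at least $0.9$. For a small increase in the privacy parameters, we convert the method into a private algorithm whose anatomized tables contain only true statements. With nearly the same success probability, these tables suppress polylogarithmically many sensitive values, and the ordinary anatomy estimator has error $(2+\kappa)E$ plus a polylogarithmic term, for any fixed $\kappa>0$. No assumption is made about the data.

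The exponent of the polylogarithm is linear in the number $m$ of sensitive values. We prove that exponential dependence on $m$ is unavoidable with one grouping. For queries that each count a single sensitive value, it disappears if one grouping per value is published.

## 1. INTRODUCTION

Suppose that a clinic wants to share the records of 2,000 patients. Their ages and zipcodes, the *quasi-identifiers* (QI), are public, while their diagnoses are *sensitive*. The *anatomy* method of Xiao and Tao [26] divides the patients into groups and releases two tables, as in Table 1. The quasi-identifier table (QIT) gives each patient's exact QI values and group. The sensitive table (ST) counts the diagnoses in each group. We additionally allow a few diagnoses in the ST to be replaced by the symbol ∗.

| Age | Zipcode | Group-ID |
|---|---|---|
| 24 | 14000 | 1 |
| 31 | 52000 | 2 |
| 67 | 14000 | 2 |
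| … | … | … |

| Group-ID | flu | asthma | ∗ |
|---|---|---|---|
| 1 | 790 | 190 | 20 |
| 2 | 290 | 690 | 20 |

**Table 1: A QIT and an ST with 40 suppressed values**

The release is *truthful*: group 1 really contains at least 790 patients with flu. It is also easy to use. Consider the query

`SELECT COUNT(*) FROM Microdata WHERE Age <= 30 AND Disease = 'flu'`

If the QIT shows 100 such young patients in group 1 and 50 in group 2, the analyst estimates $100\cdot0.79+50\cdot0.29=93.5$.

### 1.1 Defects of Conventional Anatomy

Anatomy was designed to protect individuals while supporting accurate aggregate queries. Neither goal is guaranteed by the original construction.

Its privacy rests on $l$-diversity [22], which requires that no value fill more than $1/l$ of a group. This does not stop an adversary who learns correlations from the release [20], and knowledge of the algorithm can also defeat $l$-diversity [25]. An adversary who knows the other members of a group can simply subtract them from its exact counts.

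Its accuracy theorem concerns a reconstruction error that is indifferent to which QI values share a group, so it does not bound query error. For example, let the younger half of $n$ patients have flu and the older half asthma. Every 2-diverse partition estimates the number of young flu patients as $n/4$, although the answer is $n/2$.

Differential privacy [12] resists these attacks and has a developed theory of optimal error. However, its accurate methods release noisy numbers or synthetic records. This leaves a basic question: *how much accuracy must be given up if a differentially private release has to be a truthful anatomy, read in the usual way?*

### 1.2 Rationale of Private Anatomy

We first compute, for each individual, a *forecast*, which is a distribution over the sensitive values. The forecasts are chosen to agree with the answers of an existing private method. Individuals with similar forecasts are then grouped together.

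This succeeds only if the forecasts are *calibrated*: of the people given an 80% chance of flu, about 80% must have it. Checking calibration consumes privacy, and each repair changes the groups and calls for another check. Our algorithm may need polynomially many repairs. The main idea is to choose them so that *every individual's forecast moves very little in total*, in the sense of squared distances at all time scales. All the checks together then need only polylogarithmic noise.

A second difficulty is that assigning people to groups independently creates errors of order $\sqrt n$. We assign them in shrinking batches, each of which privately cancels the error left by its predecessors.

### 1.3 Contributions

First, we show that very little accuracy has to be given up (Theorem 3). Let there be $n$ individuals, $m$ sensitive values and a finite workload $W$. Suppose that an $(\varepsilon_0,\delta_0)$-label-private method has error at most $E$ with probability $1-\beta$ on every table, where $\varepsilon_0\le1$ and $\delta_0,\beta\le0.1$. Then there is an always truthful, $(\varepsilon_0+\varepsilon,\delta_0+\delta)$-label-private anatomy algorithm that, on every table and with probability $1-\beta-\delta$, has

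$$\text{error}\le(2+\kappa)E+Z^{O(m)},\qquad \text{suppression}\le Z^{O(m)},\qquad Z=\frac{m\ln(nm|W|/\delta)}{\varepsilon\kappa}.$$

Here $\varepsilon,\kappa\in(0,1]$ and $\delta\in(0,1/2]$ are arbitrary. The given method is a black box, so future improvements in private query answering carry over to anatomy.

Second, we show that the groups must depend on the sensitive values. If they are computed from the QI values alone, error or suppression is $\Omega(\sqrt n)$, even for range queries on one attribute (Theorem 1). Our algorithm makes both polylogarithmic, for fixed $m$ and any fixed number of attributes.

Finally, we prove that the dependence on $m$ must be exponential (Theorem 2). For queries that each count one sensitive value, it can be avoided by publishing one Group-ID column per value (Corollary 3).

The results are asymptotic, with unoptimized exponents, and we report no experiments. As in the original anatomy, QI values and presence in the table are not hidden.

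Section 2 reviews earlier work, and Section 3 defines the model. Section 4 reduces accurate publication to one vector condition. Section 5 gives the lower bound and the algorithm, Section 6 gives applications, and Section 7 concludes.

## 2. RELATED WORK

The attacks in [20, 25] led to stronger syntactic guarantees, such as transparent $l$-diversity [27], and to a debate over whether syntactic publication should give way to differential privacy [9]. Li, Qardaji and Su [21] and Bild, Kuhn and Prasser [3] obtain truthful, differentially private tables by sampling and generalization. They protect whole records, which is more than we do, but at constant $\varepsilon$ they discard a constant fraction of the records.

Label privacy [6] protects only the sensitive attribute, and has been combined with grouping in machine learning. Esfandiari et al. [14] cluster on the public features. Brahmbhatt et al. [4] observe that exact group totals are not private, and use randomly weighted totals for regression. Closest to our design, Javanmard, Fahrbach and Mirrokni [18] group records by predicted response and add noise to the group means. Their analysis concerns linear and generalized linear models. To our knowledge, no earlier grouped release competes with arbitrary private methods on arbitrary tables and workloads.

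The optimal error of private count queries is governed by discrepancy and matrix factorization [23, 13], and our Lemma 2 is a variant of those lower bounds. Barak et al. [2] make noisy answers consistent with *some* table at the cost of a factor of two. We pay essentially the same factor for a release that is true of the *actual* table.

Forecasts that are both calibrated and accurate on a workload were studied in [17, 16], and the check-and-repair loop, including its connection with privacy, comes from [17]. The number of repairs there is polynomial in the inverse relative error. Paying for each repair by composition therefore does not give polylogarithmic error in counts.

We borrow several tools. The forecasting step is an analytic-center cutting-plane method. It uses tree aggregation [11, 5], privacy accounting per individual [15], and reweighting in the manner of Chazelle and Welzl [8]. The grouping rule is an instance of belief splitting [19]. The assignment step combines the feedback of self-balancing walks [1] with objective perturbation [7]. Private discrepancy minimization is studied by Dupré la Tour [10], under a different neighbor relation.

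## 3. FORMALIZATION OF PRIVATE ANATOMY

The QI values are public, so a microdata table is a vector $x\in[m]^n$ of sensitive values, with $n,m\ge2$. We write $e_v$ for a standard basis vector and $\|\cdot\|$ for the Euclidean norm. For a finite set $U$ of vectors, $\|z\|_U=\max_{u\in U}|\langle u,z\rangle|$.

### 3.1 Concepts

**DEFINITION 1. (Anatomy)** A *release* is a partition of $[n]$ into groups, together with integers $c_g(v)\ge0$ such that $\sum_vc_g(v)\le|g|$ for each group $g$. Its *suppression* is $s=n-\sum_{g,v}c_g(v)$. It is *truthful* for $x$ if each $g$ has at least $c_g(v)$ members with value $v$. An algorithm is truthful if its output is always truthful for its input.

The *blank* release has a single group and all counts zero.

**DEFINITION 2. (Query/Error)** A *query* $q$ consists of vectors $q_1,\dots,q_n\in[0,1]^m$, and its answer is $q(x)=\sum_iq_i(x_i)$. Its *estimate* from a release is
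$$\hat q=\sum_g\sum_{i\in g}\sum_v q_i(v)\,\frac{c_g(v)}{|g|}.$$
A *workload* $W$ is a finite nonempty set of queries. The *error* of a release is $\max_{q\in W}|\hat q-q(x)|$.

For a count query, $q_i(v)$ indicates whether individual $i$ would satisfy the WHERE clause if its sensitive value were $v$. With $s=0$, these are the tables and the estimator of [26]. For distributions $P=(P_1,\dots,P_n)$ on $[m]$, we put $q(P)=\sum_i\langle q_i,P_i\rangle$.

**DEFINITION 3. (Privacy)** Two tables are *neighbors* if they differ in one sensitive value. An algorithm is *$(\varepsilon,\delta)$-private* if $\Pr_x[\mathcal S]\le e^\varepsilon\Pr_{x'}[\mathcal S]+\delta$ for all neighbors $x,x'$ and all output events $\mathcal S$.

We use three standard facts [12]. Post-processing preserves privacy. The parameters add under adaptive composition. And an algorithm is $(\varepsilon,\delta)$-private if, for all neighbors, the log-ratio of its output densities under $x$ and $x'$ is at most $\varepsilon$ with probability at least $1-\delta$ under $x$.

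**DEFINITION 4. (Reference method)** A *reference method* for $W$ is an $(\varepsilon_0,\delta_0)$-private algorithm that outputs numbers $(Y_q)_{q\in W}$ such that, on every table, $\max_q|Y_q-q(x)|\le E$ with probability at least $1-\beta$. We require $\varepsilon_0\le1$ and $\delta_0,\beta\le0.1$.

### 3.2 Privacy Guarantees

Call an individual *exposed* if no value is suppressed in its group.

**LEMMA 1.** *Consider an $(\varepsilon,\delta)$-private algorithm and an individual $i$.*

*(i) Fix the other values, and draw $x_i$ from any prior. If an adversary computes from the output a set $I$ of values whose prior probability is always at most $p$, then $\Pr[x_i\in I]\le e^\varepsilon p+\delta$.*

*(ii) If the algorithm is truthful, then on every table $i$ is exposed with probability at most $\delta$.*

PROOF. (i) Let $x'$ have a fixed value in position $i$. For each $v$, we have $\Pr[v\in I\mid x_i=v]\le e^\varepsilon\Pr_{x'}[v\in I]+\delta$. Average over the prior.

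(ii) A release that is truthful for $x$ and exposes $i$ becomes untruthful when $x_i$ changes. The set of such releases thus has probability zero on a neighbor of $x$, and at most $\delta$ on $x$. □

Part (i) takes the place of the $1/l$ guarantee. It holds against an adversary who knows the algorithm, all correlations, and every other record. We do not require the groups to be $l$-diverse, because Section 1.1 shows that this can rule out accuracy. Part (ii) shows that some suppression is necessary.

### 3.3 Comparison with QI-Based Grouping

The obvious private anatomy groups people with similar QI values and then lowers the counts slightly. Large groups blur the data, however, and many groups need much suppression.

**THEOREM 1.** *Let $m=2$, and let $W$ ask, for each $t\in[n]$, how many of the first $t$ individuals have value 2. Suppose that a truthful $(\varepsilon,0.1)$-private algorithm chooses its partition independently of $x$. Then, on some table, the expectation of $\mathrm{error}+2s$ is at least $0.7\sqrt n-1/6$.*

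PROOF. Choose $t\in[n]$ uniformly. Give value 1 to the first $t$ individuals and value 2 to the rest. Query $t$ has answer 0. If $a_g=|g\cap[t]|$, its estimate is at least $\sum_ga_g(|g|-a_g)/|g|-s$.

As $t$ varies, $a_g$ takes each of the values $1,\dots,|g|-1$. For a fixed partition, the sum therefore has mean at least
$$\sum_g\frac{|g|^2-1}{6n}\ \ge\ \sum_i\frac{|g(i)|}{6n}-\frac16,$$
where $g(i)$ is the group of $i$. Also, $s\ge\sum_{i\text{ not exposed}}1/|g(i)|$.

Hence each unexposed individual contributes $|g(i)|/(6n)+1/|g(i)|\ge2/\sqrt{6n}$ to the lower bound on $\mathrm{error}+2s$. By Lemma 1(ii), there are at least $0.9n$ of them in expectation. □

## 4. PRESERVING CORRELATION THROUGH FORECASTS

**Geometry of the Workload.** A workload that can be answered privately has a short factorization.

**LEMMA 2.** *If $W$ has a reference method with error $E$, there are vectors $u_q,r_{iv}\in\mathbb R^{|W|}$ of norm at most 1 such that*
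$$q_i(v)-q_i(1)=\gamma\langle u_q,r_{iv}\rangle,\qquad\gamma=4\sqrt m\,E.$$

PROOF. Let $z=(Y_q-q(x))_q$ be the error vector on $x$, and put $\Sigma_x=\mathbb E\,[zz^{\mathsf T}\mathbf 1\{\|z\|_\infty\le E\}]$. Let $x,x'$ differ only in that $x_i=v$ and $x'_i=1$. Their answer vectors differ by $a=(q_i(v)-q_i(1))_q$.

Fix a vector $u$, and let $p,p'$ be the probabilities that $|\langle u,z\rangle|\ge|\langle u,a\rangle|/2$ on $x$ and on $x'$. No output violates this inequality for both tables. Privacy thus gives $1-p\le ep'+0.1$ and $1-p'\le ep+0.1$, so $p+p'-2\beta\ge1/4$. Consequently,
$$u^{\mathsf T}(\Sigma_x+\Sigma_{x'})u\ge\langle u,a\rangle^2/16 .$$

Let $\Sigma$ be the average of $\Sigma_x$ over all tables. Then $\Sigma\succeq aa^{\mathsf T}/(16m)$, so $a=4\sqrt m\,\Sigma^{1/2}r_{iv}$ for some $\|r_{iv}\|\le1$. Since $\Sigma_{qq}\le E^2$, row $q$ of $\Sigma^{1/2}$ equals $Eu_q$ for some $\|u_q\|\le1$. □

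Such vectors can be found from $W$ and $E$ by semidefinite programming. Let $R_i$ be the matrix with columns $r_{i1},\dots,r_{im}$. Then $\|R_iz\|\le\|z\|_1$ for all $z$, and
$$\langle q_i,z\rangle=\gamma\langle u_q,R_iz\rangle\quad\text{whenever }\textstyle\sum_vz(v)=0.\tag{1}$$

**From Forecasts to Groups.** Let $\Delta$ be the set of distributions on $[m]$ whose entries are all at least $1/(nm)$. For $p,p'\in\Delta$, put $\ell(p,p')=\sum_v|\ln(p'(v)/p(v))|$.

Fix $\eta\in(0,1/100]$. Define the grid $\Gamma=\{e^{-k\eta}:k=0,1,\dots,\lceil\ln(nm)/\eta\rceil\}$, and let $\mathcal Y=\Gamma^m$ be the set of group-ids. The intended composition of group $y$ is $f_y=y/\|y\|_1$.

Given $p$, round each coordinate independently to one of its two surrounding grid points, preserving its mean. Let $\pi_p$ be the resulting distribution on $\mathcal Y$. An individual with forecast $p$ and true value $v$ should join group $y$ with probability
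$$K(y\mid p,v)=\pi_p(y)\,\frac{y(v)}{p(v)} .$$
This is a distribution with the same support as $\pi_p$. Write $b(p,v)=\sum_yK(y\mid p,v)f_y-p$ for its bias.

**LEMMA 3.** *For all $p,p'\in\Delta$ and $v,v'\in[m]$:*

*(i) on the support of $\pi_p$, $K(y\mid p,v)\le e^{2\eta}K(y\mid p,v')$ and $\|f_y-p\|_1\le3\eta$;*

*(ii) $\sum_vp(v)K(y\mid p,v)(e_v-f_y)=0$ for every $y$;*

*(iii) $\|K(\cdot\mid p,v)-K(\cdot\mid p',v)\|_1\le3\ell(p,p')/\eta$;*

*(iv) $\|b(p,v)-b(p',v)\|_1\le20\eta\,\ell(p,p')$.*

PROOF. If $y$ lies in a grid cell containing $p$, then every $y(u)/p(u)$, and hence $\|y\|_1$, lies in $[e^{-\eta},e^\eta]$. This gives (i). The sum in (ii) equals $\pi_p(y)(y-\|y\|_1f_y)=0$.

For (iii), note that the coordinates of $y$ are independent under $K$. If $p(u)$ lies in the grid interval $[z,ze^\eta]$, coordinate $u$ is rounded up with probability
$$\frac{p(u)/z-1}{e^\eta-1}\quad(u\ne v),\qquad\frac{e^\eta(1-z/p(v))}{e^\eta-1}\quad(u=v).$$
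Both expressions have derivative between 0 and $e^\eta/\eta$ with respect to $\ln p(u)$. The law of that coordinate therefore changes at rate at most $3/\eta$ in the $\ell_1$ norm. Summing over the coordinates gives (iii).

For (iv), define $F(y)=y(v)\,y/\|y\|_1$ on positive vectors. Let $\bar F(p)=\sum_y\pi_p(y)F(y)$, which is the continuous, cellwise multilinear interpolant of $F$. Then $b(p,v)=(\bar F(p)-F(p))/p(v)$, and we use this formula to differentiate $b$ within a cell.

On a cell containing $p\in\Delta$, each coordinate of $F(y)$ is within a factor $e^{3\eta}$ of its value at $p$. Hence $\|\bar F(p)-F(p)\|_1\le4\eta\,p(v)$. Moreover,
$$\partial_uF(y)=\mathbf 1\{u=v\}\frac y{\|y\|_1}+\frac{y(v)e_u}{\|y\|_1}-\frac{y(v)\,y}{\|y\|_1^2}.$$
Each term is coordinatewise within a factor $e^{4\eta}$ of its value at $p$, where the three $\ell_1$ norms are $\mathbf 1\{u=v\}$, $p(v)$ and $p(v)$. The derivative $\partial_u\bar F(p)$ is an average of $\partial_uF$ over edges of the cell. Therefore,
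$$p(u)\,\|\partial_u\bar F(p)-\partial_uF(p)\|_1\le15\eta\,p(v).$$
The quotient rule gives $p(u)\|\partial_ub(p,v)\|_1\le19\eta$. Integrating along the segment from $p$ to $p'$ proves (iv). □

**A Single Quality Condition.** For $y$ in the support of $\pi_p$, define
$$\phi_i(p,v,y)=\Big(\frac{R_i(f_y-p)}{40\eta},\ \ \frac\eta{12}\,e_y\otimes(e_v-f_y)\Big)\in\mathbb R^D,\qquad D=|W|+m|\mathcal Y|.$$
The first part records how joining group $y$ changes the query estimates. The second records how it disturbs the composition of that group. Let $U$ consist of the vectors $(u_q,0)$ and the coordinate vectors of the second part, so that $|U|\le D$.

**COROLLARY 1.** *Suppose that forecasts $P_i$ and group-ids $y_i$ satisfy $\|\sum_i\phi_i(P_i,x_i,y_i)\|_U\le\tau$. Let $g_y=\{i:y_i=y\}$. Then, for all $q\in W$, $y\in\mathcal Y$ and $v\in[m]$,*
$$\Big|\sum_i\langle q_i,f_{y_i}\rangle-q(P)\Big|\le40\eta\gamma\tau,\tag{2}$$
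$$\Big|\,\#\{i\in g_y:x_i=v\}-|g_y|f_y(v)\Big|\le12\tau/\eta.\tag{3}$$

PROOF. Apply the hypothesis to $(u_q,0)$, using (1), and to the coordinate vectors. □

We will achieve this condition first in expectation and then for an actual assignment. Put $h_i(p,v)=\sum_yK(y\mid p,v)\phi_i(p,v,y)$. Lemma 3 gives
$$\|\phi_i\|,\|h_i\|\le\tfrac12,\qquad\sum_vp(v)h_i(p,v)=0,\qquad\|h_i(p,v)-h_i(p',v)\|\le\ell(p,p').\tag{4}$$
For the middle identity, the second part vanishes by (ii), and the first by summing (ii) over $y$. In the last inequality, the two parts contribute at most $\ell/2$ each, by (iv) and (iii).

Finally, define
$$H(P;x)=\sum_ih_i(P_i,x_i),\qquad H(P;P')=\sum_i\sum_vP'_i(v)h_i(P_i,v).$$
The latter is linear in $P'$, and $H(P;P)=0$ by (4).

## 5. A NEARLY-OPTIMAL PRIVATE ALGORITHM

### 5.1 Lower Bound in the Domain Size

The number of group-ids in Section 4 is exponential in $m$. An exponential cost is inherent in the format.

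**THEOREM 2.** *For every sufficiently large even $m$, there are $n=2^{\Theta(m)}$ and a workload of $\sqrt n$ count queries with the following properties. The workload has a reference method with $E=O(m)$. Yet every truthful $(2,0.01)$-private algorithm has a table on which, with probability at least $3/4$, it has suppression above $\sqrt n/100$ or error at least $\sqrt n/250$.*

PROOF. Arrange the values in $m/2$ pairs. Form sets $V_1,\dots,V_N$ by independently picking one value from each pair. The intersection of ten of them has a binomial size, with $m/2$ trials and success probability $1/512$. By Hoeffding's inequality and a union bound, for some $N=2^{\Theta(m)}$ the sets can be chosen so that any ten share at most $m/200$ values.

Take $N$ clusters of $N$ individuals, so that $n=N^2$. Query $j$ counts the members of cluster $j$ whose value is in $V_j$. Each individual affects one query, so Laplace noise gives $E=O(\log N)=O(m)$.

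Draw the values in cluster $j$ independently and uniformly from $V_j$. Every query then has answer $N$. Say that a group $g$ *serves* cluster $j$ if $\sum_{v\in V_j}c_g(v)\ge0.99|g|$, and call $g$ *narrow* if it serves at least ten clusters.

For a narrow group, let $I_g$ be the intersection of the first ten corresponding sets. By truthfulness, at least $0.9|g|$ members of $g$ have their value in $I_g$. Consider an adversary who guesses $I_{g(i)}$ when $g(i)$ is narrow, and the empty set otherwise. The guess has prior probability at most $1/100$, so by Lemma 1(i) it succeeds with probability at most $e^2/100+0.01<0.09$. Narrow groups therefore contain at most $0.1n$ individuals in expectation.

By Lemma 1(ii) and Markov's inequality, with probability at least $3/4$, at most $0.44n$ individuals are exposed or in narrow groups. Suppose that this happens and that $s\le N/100$. The other individuals lie in at most $s$ groups, each serving at most nine clusters. At most $9sN\le0.09n$ of them belong to a group that serves their own cluster.

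At least $0.47n$ individuals thus contribute less than $0.99$ to the estimate of their query. The $N$ estimates sum to at most $n-0.0047n$, so some query has error at least $N/250$. Averaging yields a fixed table on which the conclusion holds with probability at least $3/4$. □

### 5.2 The Algorithm

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and assume that $\eta\le\varepsilon/100$. Put
$$\varepsilon'=\varepsilon/2,\qquad\delta'=\delta/10,\qquad\Lambda=\ln(nm|W||\mathcal Y|/\delta).$$
Figure 1 shows the algorithm. It uses $\tau=\tau_1+\tau_2$, where $\tau_1$ and $\tau_2$ are the bounds in Properties 2 and 3 below.

> **Algorithm Publish**$(x)$
> 1. Run the reference method to obtain $Y$.
> 2. Let $\mathcal K=\{P\in\Delta^n:|q(P)-Y_q|\le E+1\text{ for all }q\in W\}$, and $P=\text{Forecast}(x,\mathcal K)$.
> 3. Let $(y_1,\dots,y_n)=\text{Assign}(x,P)$.
> 4. Give each nonempty group $g_y$ the counts $c_{g_y}(v)=\max\{0,\lfloor|g_y|f_y(v)-12\tau/\eta\rfloor\}$.
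> 5. If this release is truthful, return it. Otherwise return the blank release.
>
> If Forecast or Assign fails, return the blank release.

**Figure 1: The publishing algorithm**

**Forecasting.** This phase seeks $P\in\mathcal K$ for which $H(P;x)$ is small. For $p,p'\in\Delta$, let
$$\psi(p)=-\sum_v\ln p(v),\qquad d(p,p')=\min\Big\{1,\ \sum_v\ln^2\frac{p'(v)}{p(v)}\Big\}.$$
The function $\psi$ is strictly convex, and $0\le\psi\le B:=m\ln(nm)$. The inequality $e^z-1-z\ge\min\{z^2,1\}/3$ and the Cauchy–Schwarz inequality give, respectively,
$$\psi(p')-\psi(p)-\langle\nabla\psi(p),p'-p\rangle\ge d(p,p')/3,\tag{5}$$
$$\|p-p'\|_1^2\le\min\{4,\ell(p,p')^2\}\le2m\,d(p,p').\tag{6}$$

Set
$$J=\lceil\log_2(13mn^2B)\rceil,\qquad\theta=\frac1{6BJ},\qquad\omega^2=4+200mBJ^2\ln(2n),$$
$$\sigma=\frac{2\omega\sqrt{2\ln(1/\delta')}}{\varepsilon'},\qquad\alpha=\sigma\sqrt{2(J+1)\ln(2^{J+1}D/\delta')}.$$
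A *block* of level $j$, for $0\le j<J$, is a time interval $((k-1)2^j,k2^j]$ with $k\ge1$ an integer. To *measure* a vector is to observe it with fresh $\mathcal N(0,\sigma^2I)$ noise. The procedure in Figure 2 accesses $x$ only through measurements.

> **Algorithm Forecast**$(x,\mathcal K)$
>
> Start with $\mathcal K_0=\mathcal K$ and weights $w_i^0=1$. For $t=0,1,\dots$:
> 1. If $\mathcal K_t$ is empty, fail. Otherwise let $P^t$ minimize $\Psi_t(P)=\sum_iw_i^t\psi(P_i)$ over $\mathcal K_t$.
> 2. If $t=0$, measure $H(P^0;x)$. Otherwise measure $H(P^t;x)-H(P^{t'};x)$ for every block $(t',t]$ ending at $t$.
> 3. Let $\hat H_t$ be the initial measurement plus the measurements of the blocks in the binary decomposition of $(0,t]$.
> 4. If $\|\hat H_t\|_U\le\alpha+3$, return $P^t$.
> 5. Let $\mathcal K_{t+1}=\{P\in\mathcal K_t:\|H(P^t;P)-\hat H_t\|_U\le\alpha+2\}$.
> 6. Let $w_i^{t+1}=w_i^t+\theta\sum w_i^{t'}d(P_i^{t'},P_i^t)$, summing over the blocks $(t',t]$ ending at $t$.

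**Figure 2: The forecasting phase**

Each $\mathcal K_t$ is a polytope. Line 6 raises the weights of the individuals whose forecasts have moved. The next property, which is the core of the construction, shows that no individual can move much.

**PROPERTY 1.** *Whatever values the measurements take, if $P^T$ is computed, then $T\le12mn^2B<2^J$, and every individual $i$ satisfies*
$$\sum_{\text{blocks }(t',t]\subseteq(0,T]}d(P_i^{t'},P_i^t)\le25BJ^2\ln(2n).$$

PROOF. Let $V_t=\Psi_t(P^t)$. For $t'<t\le T$, we have $P^t\in\mathcal K_{t'}$ and $\Psi_t\ge\Psi_{t'}$. First-order optimality of $P^{t'}$ and (5) give
$$V_t\ \ge\ \Psi_{t'}(P^t)\ \ge\ V_{t'}+\tfrac13\sum_iw_i^{t'}d(P_i^{t'},P_i^t).$$
In particular, $V_t$ is nonnegative and nondecreasing. Telescoping over the blocks of any one level inside $(0,T]$ yields
$$\sum_{(t',t]}\ \sum_iw_i^{t'}d(P_i^{t'},P_i^t)\ \le\ 3V_T\ \le\ 3B\sum_iw_i^T.\tag{7}$$
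Summing Line 6 over all rounds, and using (7) for each level, we get
$$\sum_iw_i^T\le n+3\theta BJ\sum_iw_i^T=n+\tfrac12\sum_iw_i^T.$$
Hence $\sum_iw_i^T\le2n$.

Now fix $i$ and a level. Let $t_0<\dots<t_k\le T$ be the endpoints of its blocks, and put $d_a=d(P_i^{t_a},P_i^{t_{a+1}})$. For $a\le k-2$, Line 6 of round $t_{a+1}$ gives
$$w_i^{t_{a+2}}\ge w_i^{t_a}(1+\theta d_a)\ge w_i^{t_a}e^{\theta d_a/2}.$$
The weight stays in $[1,2n]$. The $d_a$ with even $a\le k-2$ therefore sum to at most $2\ln(2n)/\theta$, and so do those with odd $a\le k-2$. The last block adds at most 1. The total for this level is at most $25BJ\ln(2n)$, and there are $J$ levels.

Finally, for $t<T$, Lines 4 and 5 imply $\|H(P^t;P^{t+1})\|_U>1$. Since $H(P^t;P^t)=0$ and $\|h_i\|\le1$, it follows that $\sum_i\|P_i^{t+1}-P_i^t\|_1>1$. By Cauchy–Schwarz and (6),
$$\sum_id(P_i^t,P_i^{t+1})\ge\frac1{2mn}.$$
Level 0 of (7) now gives $T/(2mn)\le6nB$. □

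Define the smoothed table $\tilde x\in\Delta^n$ by $\tilde x_i=(1-1/n)e_{x_i}+\mathbf 1/(nm)$. For all $q$ and $P$, it satisfies
$$|q(\tilde x)-q(x)|\le1,\qquad\|H(P;\tilde x)-H(P;x)\|\le2.\tag{8}$$

**PROPERTY 2.** *For every fixed $\mathcal K$, Forecast is $(\varepsilon',\delta')$-private. On every table, with probability at least $1-\delta'$, both of the following hold:*

*(i) if it returns $P$, then $\|H(P;x)\|_U\le\tau_1:=2\alpha+3=O(m\Lambda^4/\varepsilon)$;*

*(ii) if $\tilde x\in\mathcal K$, it does not fail.*

PROOF. Let $x,x'$ differ at $i$, and regard all the measurements as output. The function evaluated by the $k$-th measurement is determined by the earlier ones. Let $\chi_k$ be the difference between its values on $x$ and $x'$.

For the initial measurement, $\|\chi_k\|^2\le4$. For a block $(t',t]$, (4) and (6) give $\|\chi_k\|^2\le8m\,d(P_i^{t'},P_i^t)$. By Property 1, $\sum_k\|\chi_k\|^2\le\omega^2$ on every execution.

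If $\zeta_k$ denotes the noise under $x$, the log-ratio of the densities is
$$\sum_k\frac{\langle\chi_k,\zeta_k\rangle}{\sigma^2}+\sum_k\frac{\|\chi_k\|^2}{2\sigma^2}.$$
The first sum has conditionally centered Gaussian increments, whose variances always total at most $\omega^2/\sigma^2$. By the exponential moment bound, it exceeds $(\omega/\sigma)\sqrt{2\ln(1/\delta')}=\varepsilon'/2$ with probability at most $\delta'$. The second sum is at most $\omega^2/(2\sigma^2)\le\varepsilon'/2$. This proves privacy.

For accuracy, draw the noise for every block in advance. Each $\hat H_t-H(P^t;x)$ is a fixed sum of at most $J+1$ noise vectors. By a union bound over $t<2^J$ and $u\in U$, with probability at least $1-\delta'$ all these sums satisfy $\|\cdot\|_U\le\alpha$. Line 4 then gives (i). By (8), Line 5 never removes $\tilde x$, which gives (ii). □

**Assignment.** The forecasts $P$ are now fixed. For $y$ in the support of $\pi_{P_i}$, write
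$$k_i^v(y)=K(y\mid P_i,v),\qquad\xi_i^v(y)=\phi_i(P_i,v,y)-h_i(P_i,v).$$
The vector $\xi_i^v$ has norm at most 1 and mean zero under $k_i^v$. Let $C_i^v$ be its covariance matrix, which has trace at most 1. Let $\Xi$ be the set of all the vectors $\xi_i^v(y)$. This set does not depend on $x$, and has at most $nm|\mathcal Y|$ elements. Set
$$a=\frac{\varepsilon'}6,\quad N=\Big\lceil\log_2\frac{4n}{\delta'}\Big\rceil,\quad L=\ln\frac{16N^2(2D+nm|\mathcal Y|)}{\delta'},\quad\rho=\Big\lceil\Big(\frac{18N}a\Big)^2L\Big\rceil.$$

> **Algorithm Assign**$(x,P)$
>
> Independently place each individual in batch $j<N$ with probability $2^{-j}$, and in batch $N$ otherwise. Let $S_0=0$. For $j=1,\dots,N$:
> 1. Let $A_j=\rho I+\sum_{i\in\text{batch }j}C_i^{x_i}$.
> 2. Draw $\zeta_j\sim\mathcal N(0,\rho I)$, and let $\lambda_j=A_j^{-1}(S_{j-1}+\zeta_j)$. If $\|\lambda_j\|_\Xi>a$, fail.
> 3. For each $i$ in batch $j$, independently draw $y_i=y$ with probability $k_i^{x_i}(y)\,(1-\langle\lambda_j,\xi_i^{x_i}(y)\rangle)$.
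> 4. Let $S_j=S_{j-1}+\sum_{i\in\text{batch }j}\xi_i^{x_i}(y_i)$.
>
> Return $(y_1,\dots,y_n)$.

**Figure 3: The assignment phase**

The probabilities in Line 3 are nonnegative by the test in Line 2, and they sum to 1 because $\xi_i^{x_i}$ has mean zero.

**PROPERTY 3.** *For every fixed $P$, Assign is $(\varepsilon',\delta')$-private. On every table, with probability at least $1-\delta'$, it does not fail and*
$$\Big\|\sum_i\xi_i^{x_i}(y_i)\Big\|_U\le\tau_2:=2a\rho=O(\Lambda^3/\varepsilon).$$

PROOF. *The batches.* We use the following case of the matrix Chernoff bound [24, Theorem 1.1]. If independent positive semidefinite $D\times D$ matrices have norm at most $1/\rho$ and their expectations sum to $I$, then their sum lies between $I/2$ and $3I/2$ except with probability $2De^{-\rho/12}$.

Apply it to the summands of $A_j$, conjugated by $(\mathbb EA_j)^{-1/2}$, treating $\rho I$ as $\rho$ copies of $I$. Since $\mathbb EA_{j-1}\preceq2\,\mathbb EA_j$ and $\rho\ge12L$, except with probability $2NDe^{-L}$ we have
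$$A_{j-1}\preceq6A_j\qquad(2\le j\le N).\tag{9}$$
Batch $N$ is empty except with probability $n2^{1-N}\le\delta'/2$. Fix batches with both properties. The matrices $A_j$ are then deterministic.

*Accuracy.* In Line 3, the mean of $\xi_i^{x_i}(y_i)$ is $-C_i^{x_i}\lambda_j$. Let $M_j$ be the sum added in Line 4 minus its conditional mean. Then
$$S_j=S_{j-1}-(A_j-\rho I)\lambda_j+M_j=\rho\lambda_j-\zeta_j+M_j.$$
With $z_j=\rho\lambda_j$ and $T_j=\rho A_j^{-1}$, this gives
$$z_j=T_j(z_{j-1}+\zeta_j-\zeta_{j-1}+M_{j-1}),\qquad z_0=\zeta_0=M_0=0.$$
If the algorithm fails, continue this recursion formally with all remaining $M_j$ equal to zero.

Fix $u\in U\cup\Xi$ and $j\le N$, and put $u_k=T_kT_{k+1}\cdots T_ju$ for $k\le j$. Unrolling the recursion gives
$$\langle u,z_j\rangle=\sum_{k\le j}\langle u_k,\ \zeta_k-\zeta_{k-1}+M_{k-1}\rangle.\tag{10}$$
Because $A_k\succeq\rho I$, we have $\|u_k\|\le1$ and $u_k^{\mathsf T}A_ku_k\le\rho$.

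Given the past, $\langle u_k,M_{k-1}\rangle$ is a sum of independent centered terms of magnitude at most 2. Line 3 at most doubles any probability, so by (9) their total variance is at most $2u_k^{\mathsf T}A_{k-1}u_k\le12\rho$. Put $\nu=6\sqrt{\rho L}\le6\rho$. Bernstein's inequality gives
$$\Pr\big[|\langle u_k,M_{k-1}\rangle|>\nu\big]\le2\exp\Big(-\frac{\nu^2}{24\rho+4\nu/3}\Big)\le2e^{-L}.$$
The bound $2e^{-L}$ also holds for each Gaussian term in (10), and for $\langle u,\zeta_j\rangle$. There are at most $4N^2(|U|+|\Xi|)$ such events. Including the exceptions for the batches, we conclude that with probability at least $1-\delta'$, batch $N$ is empty and
$$\|\zeta_j\|_{U\cup\Xi}\le\nu,\qquad\|z_j\|_{U\cup\Xi}\le3N\nu\le a\rho\qquad\text{for all }j.\tag{11}$$
On this event, Line 2 never fails, and $\|S_N\|_U=\|z_N-\zeta_N\|_U\le2a\rho$.

*Privacy.* Regard the batches, the $\lambda_j$ and the $y_i$ as output. Let $\varphi$ be the density of $\mathcal N(0,\rho I)$. Up to a factor independent of $x$, an execution that does not fail has density
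$$\prod_j\Big[\det(A_j)\ \varphi(A_j\lambda_j-S_{j-1})\prod_{i\in\text{batch }j}k_i^{x_i}(y_i)\big(1-\langle\lambda_j,\xi_i^{x_i}(y_i)\rangle\big)\Big].$$
Take an output on which (11) holds for $x$, and change $x_i$ from $v$ to $v'$. The failure test depends only on the output, so it is unaffected. We bound the log-ratio of the three kinds of factors.

First, only the determinant of $i$'s batch changes. Let $A=A_j-C_i^v\succeq\rho I$ for that batch. The ratio of determinants is at most $\det(A+C_i^v)/\det A\le e^{1/\rho}\le e^a$.

Second, only the sampling probability of $i$ changes. By Lemma 3(i) and $2\eta\le a$, its ratio is at most $e^a(1+a)/(1-a)\le e^{4a}$.

Third, the argument of $\varphi$ is unchanged before $i$'s batch. It changes by $(C_i^{v'}-C_i^v)\lambda_j$ in that batch, and by $\xi_i^v(y_i)-\xi_i^{v'}(y_i)$ afterwards. Since
$$C_i^v\lambda_j=\sum_yk_i^v(y)\langle\lambda_j,\xi_i^v(y)\rangle\,\xi_i^v(y),$$
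each change is a combination of vectors in $\Xi$ whose coefficients have total magnitude at most 2. By (11), each Gaussian factor contributes at most $(2\nu+2)/\rho\le3\nu/\rho$ to the log-ratio. The $N$ factors together contribute at most $a$.

The log-ratio is thus at most $6a=\varepsilon'$ with probability at least $1-\delta'$. □

### 5.3 Analysis

**THEOREM 3.** *There is an absolute constant $C$ with the following property. Let $W$ have a reference method with parameters $\varepsilon_0\le1$, $\delta_0\le0.1$, $\beta\le0.1$ and error $E$. Let $\varepsilon,\kappa\in(0,1]$ and $\delta\in(0,1/2]$, and put*
$$Z=\frac{m\ln(nm|W|/\delta)}{\varepsilon\kappa}.$$
*For a suitable $\eta$, Publish is truthful and $(\varepsilon_0+\varepsilon,\delta_0+\delta)$-private. On every table, with probability at least $1-\beta-\delta$, its release has at most $Z^{Cm}$ groups, suppression at most $Z^{Cm}$, and error at most*
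$$(2+\kappa)E+Z^{Cm}.$$

PROOF. *Parameters.* Note that $Z\ge4$. Take $\eta=Z^{-c}$ for a constant $c$. Then $|\mathcal Y|\le Z^{(c+2)m}$ and $\Lambda\le(c+3)Z^2$. Properties 2 and 3 give $\tau=O(c^4Z^9)$, with an absolute implied constant. For a sufficiently large absolute $c$, we therefore have
$$\eta\le\varepsilon/100,\qquad160\sqrt m\,\eta\tau\le\kappa,\qquad12\tau/\eta=Z^{O(1)}.\tag{12}$$

*Truthfulness and privacy.* Line 5 enforces truthfulness. Fix any $Y$, accurate or not. By Properties 2(i) and 3, on every table, except with probability $2\delta'$, either Forecast fails or
$$\Big\|\sum_i\phi_i(P_i,x_i,y_i)\Big\|_U=\Big\|H(P;x)+\sum_i\xi_i^{x_i}(y_i)\Big\|_U\le\tau.\tag{13}$$
When (13) holds, inequality (3) shows that the counts in Line 4 are truthful. The test in Line 5 thus changes the output with probability at most $2\delta'$.

Without that test, Lines 2–4 are $(\varepsilon,2\delta')$-private, because Line 4 uses only the group-ids. With it, they are private with parameters $\varepsilon$ and $2\delta'+2\delta'(1+e^\varepsilon)\le\delta$. Composition with Line 1 proves the privacy claim.

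*Accuracy.* Suppose that $Y$ has error at most $E$. Then $\tilde x\in\mathcal K$ by (8). Except with probability $2\delta'$, neither phase fails and (13) holds.

Line 4 ensures that $0\le|g_y|f_y(v)-c_{g_y}(v)\le12\tau/\eta+1$. These differences sum to $s$. Hence
$$s\le m|\mathcal Y|(12\tau/\eta+1)=Z^{O(m)},\qquad\Big|\hat q-\sum_i\langle q_i,f_{y_i}\rangle\Big|\le s.$$
By (2) and (12), $|\sum_i\langle q_i,f_{y_i}\rangle-q(P)|\le\kappa E$. Since $P\in\mathcal K$, we also have $|q(P)-q(x)|\le2E+1$. Adding the three bounds gives
$$|\hat q-q(x)|\le(2+\kappa)E+s+1.$$
The number of groups is at most $|\mathcal Y|=Z^{O(m)}$. □

Publish calls the reference method once. It also solves one semidefinite program and $O(m^2n^2\ln(nm))$ convex programs, each of size polynomial in $n$, $|W|$ and $Z^m$. We have assumed exact real arithmetic and exact solutions of these programs.

For constant $\varepsilon$, $\kappa$ and $\delta$, the workloads of Theorem 2 have $Z=O(m^2)$. The bounds on suppression and additive error in Theorem 3 therefore cannot both be replaced by $Z^{O(1)}$, or even by $2^{o(m)}Z^{O(1)}$.

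## 6. APPLICATIONS

### 6.1 Aggregate Reasoning and Mining

A *range query* specifies an interval on each of $d$ ordered QI attributes, together with a set of sensitive values.

**COROLLARY 2.** *Fix $d$, $m$ and $\varepsilon\in(0,1]$, and let $n\ge4$. There is a truthful $(\varepsilon,n^{-2})$-private algorithm that, on every table and with probability at least $1-2n^{-2}$, suppresses $(\log n)^{O(m)}$ values and answers all range queries with error $(\log n)^{O(d+m)}$.*

PROOF. Replace the QI values by their ranks. There are at most $n^{2d}2^m+1$ distinct range queries. Each individual lies in $O(\log^dn)$ dyadic boxes, and each range is a disjoint union of $O(\log^dn)$ such boxes. Adding Laplace noise to the count of every value in every dyadic box gives an $(\varepsilon/2,0)$-private reference method with $\beta=n^{-2}$ and $E=O(\log^{2d+1}n)$. Apply Theorem 3 with the remaining budget. □

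Xiao and Tao [26] also ask how anatomized tables can support data mining. Theorem 3 gives one answer. Take any finite family of classifiers, fixed in advance, that predict the sensitive value from the QI values. The number of mistakes of each classifier is a query in the sense of Definition 2. With these queries as the workload, the classifier that looks best on the release makes at most $2((2+\kappa)E+Z^{Cm})$ more mistakes on the microdata than the best one in the family, with the probability given in Theorem 3.

### 6.2 Large Sensitive Domains

Theorem 2 concerns a single grouping. Suppose instead that the QIT has one Group-ID column per sensitive value $v$, and that the corresponding ST distinguishes only "$v$" from "not $v$".

**COROLLARY 3.** *Let $\mathcal Q$ be a family of subsets of $[n]$. Let $W$ count, for each $Q\in\mathcal Q$ and $v\in[m]$, the members of $Q$ with value $v$. Given a reference method for $W$, and $\varepsilon,\kappa,\delta$ as in Theorem 3, one can publish $m$ truthful binary anatomies that are jointly $(\varepsilon_0+\varepsilon,\delta_0+\delta)$-private. On every table, with probability at least $1-\beta-\delta$, each has suppression at most $Z_1$ and error at most $(2+\kappa)E+Z_1$, where*
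$$Z_1=\Big(\frac{\ln(nm|\mathcal Q|/\delta)}{\varepsilon\kappa}\Big)^{O(1)}$$
*and the exponent is an absolute constant.*

PROOF. Restricting the reference method to tables with values in $\{1,2\}$ shows that Lemma 2 applies to the binary workload, with the same $E$.

Run the reference method once on $x$. For each $v$, run Lines 2–5 of Publish independently on the binary table indicating $x_i=v$, using the answers for $v$ and the parameters $\varepsilon/2$ and $\delta/m$. The proof of Theorem 3 shows that, for every fixed $Y$, each run is $(\varepsilon/2,\delta/m)$-private. Changing one $x_i$ changes only two of the binary tables, so the runs are jointly $(\varepsilon,\delta)$-private. When $Y$ is accurate, each run meets its bounds except with probability $\delta/m$. □

## 7. CONCLUSIONS

For a fixed sensitive domain, the anatomy format is compatible with label differential privacy at almost no asymptotic cost in accuracy. A publisher can release exact QI values and true counts, suppress polylogarithmically many sensitive values, and come within a factor $2+\kappa$ and an additive polylogarithmic term of any reference method. What has to change is the choice of groups, which should follow privately calibrated forecasts.

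Several questions remain open. We do not know whether the factor of two is necessary. For constant privacy parameters and $\log(n|W|)=O(m)$, the overhead lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$. Finally, practical use would need much smaller exponents and a faster forecasting phase.
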